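\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,paralist,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}

\begin{document}
\title{Optimal Reinforcement Learning for Bayesian Persuasion:\\ The Minimax Regret of Persuading a Far-sighted Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A lead vehicle that sees the traffic ahead can steer a connected vehicle by choosing what to tell it. When rewards and dynamics are unknown, the lead vehicle (principal) has to learn them while the connected vehicle (agent) plans ahead, learns on its own, and may stop listening. This paper determines the principal's minimax regret over $T$ periods, up to logarithmic factors and factors polynomial in the size and recurrence time of the model. The agent does not discount, holds a private belief about the model, and best responds to the whole learning algorithm. The benchmark is the best history-dependent signaling strategy for the known model. We assume a recurrent reference state, that information has positive value to the agent, and that the principal observes realized rewards. The contributions are:
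\begin{inparaenum}[(i)]
\item a characterization of the minimax regret by the curvature of the payoff frontier at the agent's no-information payoff, with rates from $\sqrt T$ on a smooth frontier to $T^{2/3}$ at a corner;
\item Defer--Audit--Refund (DAR), one polynomial-time strategy that attains all these rates without knowing the curvature or the agent's belief;
\item $\tilde O(\sqrt T)$ regret for almost every model in which persuasion helps the principal;
\item matching lower bounds on a lane selection problem, which are also tight in the value of information and in the agent's suboptimality.
\end{inparaenum}
\end{abstract}

\section{Introduction}
In interactive driving, a lead vehicle with real-time traffic data recommends lanes to a connected vehicle whose interests differ from its own. Bayesian persuasion \cite{KG} in a Markov decision process (MDP) \cite{GMRS} models this situation. The principal privately observes an external state and sends a signal, and the agent takes the action that determines both players' rewards and the next state.

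Paul and Aprem \cite{PA} pose the online version of the problem. Both players care about long-run average reward, neither knows the model, and the agent is far-sighted and responds only approximately optimally. They propose structured learning algorithms for a monotonic agent and evaluate them by simulation. The underlying question remains open: \emph{can the principal learn to do as well as if she knew the model, when the agent responds strategically to her learning, and at what rate?}

The obstacle is the agent's outside option, the average reward $w_0$ that it can earn with no signals. The agent stops listening if it expects less than $w_0$, and anything above $w_0$ is generally paid for by the principal. To learn $w_0$, the principal may have to recommend actions that she dislikes. After $n$ such periods she knows it to within $n^{-1/2}$. Paying the upper confidence bound then costs about $n+T/\sqrt n$, which is at least $T^{2/3}$.

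We show that this cost can almost always be avoided. The principal pays the \emph{lower} confidence bound and defers part of the payment. She then runs an audit whose length is random and usually short. Any underpayment that the audit finds is refunded, multiplied by the inverse of the probability of finding it. The agent thus expects its outside option in every model, whatever it believes. The principal bears only the cost of the spread in the payment, and the curvature of the payoff frontier determines that cost.

The contributions are as follows.
\begin{enumerate}
\item \textbf{Characterization of the minimax regret:} Theorems~\ref{thm:upper} and~\ref{thm:lower} give matching upper and lower bounds for every modulus of curvature. The rate is $T^{2/3}$ over all models and $\sqrt T$ over smooth frontiers, and every exponent in between occurs. An agent that may forgo a total reward of $\varepsilon$ adds a term of order $\sqrt{\varepsilon T}$.
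\item \textbf{Defer--Audit--Refund (DAR):} Algorithm~\ref{alg:dar} attains all these rates simultaneously in polynomial time. Its guarantee holds for every approximate best response under every belief on the model class. Obedience is proved rather than assumed, and no monotonicity is needed.
\item \textbf{Square-root regret for almost every model:} Corollary~\ref{cor:generic} shows that, outside a null set of rewards, either DAR has regret $\tilde O(\sqrt T)$ or persuasion is of no use to the principal.
\item \textbf{Case study of Bayesian persuasive driving:} A lane selection problem with one state and eight actions gives all the lower bounds. The $T^{2/3}$ bound holds even if the agent is known to know the model.
\end{enumerate}

\section{Related Work}
\paragraph{Dynamic Bayesian persuasion with a known model}
Gan et al.\ \cite{GMRS} introduced the model, proved that optimal Markovian signaling to a far-sighted agent is NP-hard to approximate, and proposed the threat of silence. History-dependent strategies can be approximated efficiently over a finite horizon \cite{BCMM,GMMR}. In known repeated games, the value of commitment is given by a linear program that holds the follower to its minmax payoff, enforced by threats and a final reward phase \cite{ZT,CAK}. Our benchmark, threat and final bonus come from these works.

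\paragraph{Online learning with short-lived agents}
Regret $\tilde O(\sqrt T)$ is attainable against myopic agents with known rewards \cite{ZIX,Wu}. With unknown rewards and bandit feedback, regret $T^\alpha$ trades off against a violation $T^{1-\alpha/2}$ of persuasiveness \cite{Bac}. The closest results concern an agent that is far-sighted within each episode. Gan et al.\ \cite{GMMR} obtain $\tilde O(T^{2/3})$ regret for both players, which matches a lower bound of Bernasconi et al.\ \cite{dark}. There, persuasiveness is approximate and is measured episode by episode, and the principal's payoff is computed for obedient play. Our agent lives through the whole interaction. It can therefore manipulate the learning, but it can also be compensated later, so those lower bounds do not apply.

\paragraph{Strategic and learning agents}
Li and Lin \cite{LL} learn the subjective belief of a discounting receiver with $O(\log^2T)$ regret. They show that regret is linear if the receiver does not discount. Their receiver's belief is fixed and need not be related to the truth. We either draw the model from the agent's belief or require that belief to put some mass near the true model. A square-root loss from the agent's suboptimality appears in \cite{LC} for repeated static problems.

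\paragraph{Unknown disagreement payoffs and randomization}
The rate $T^{2/3}$ arises in learning a bargaining solution with unknown maximin values \cite{Tos}. It also arises for deterministic truthful bandit auctions \cite{BSS}, where randomization restores $\sqrt T$ \cite{BKS}. Our refund is the randomly truncated telescoping estimator of McLeish \cite{McL} and Rhee and Glynn \cite{RG}, applied to lower confidence bounds. Deferred compensation is classical \cite{Laz}. Our learning subroutine combines standard ideas from optimistic reinforcement learning \cite{JOA,EMP,RCMK}.

\paragraph{Novelty of this work}
We know of no earlier tight regret bound for persuading an undiscounted strategic agent in an unknown MDP. The new elements are the use of deferral and random audits to meet an unknown participation constraint without money, the adaptation to curvature, and lower bounds that allow the agent's behavior to reveal what it knows.

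\subsection*{Outline}
Section~\ref{sec:model} formulates the problem. Section~\ref{sec:results} states the main theorems, and Section~\ref{sec:alg} presents the algorithms. Section~\ref{sec:case} describes the lane selection problem behind the lower bounds, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Problem formulation}\label{sec:model}
\subsection{System Model}
There are finite sets $\mathcal S$, $\Theta$ and $\mathcal A$, and $T$ periods. A model $M$ specifies an initial state and the distributions below.
\begin{itemize}
\item \textbf{State ($s_t\in\mathcal S$):} It is observed by both players.
\item \textbf{External state ($\theta_t\in\Theta$):} It is drawn afresh from $\mu_{s_t}$ and shown only to the principal.
\item \textbf{Signal and action:} The principal sends a signal $g_t$ from a finite set, and the agent chooses $a_t\in\mathcal A$.
\item \textbf{Rewards and transition:} The triple $(r^P_t,r^A_t,s_{t+1})\in[0,1]^2\times\mathcal S$ is drawn from a law that depends on $(s_t,\theta_t,a_t)$. The mean rewards are $R_P(s,\theta,a)$ and $R_A(s,\theta,a)$.
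\item \textbf{Feedback:} The agent observes its own reward. As in \cite{PA}, the principal observes the action and both rewards.
\end{itemize}

\subsection{Agent's response under Bayesian persuasion}
Without knowing $M$, the principal commits to a history-dependent signaling strategy $\pi$ for all $T$ periods. The agent knows $\pi$ and holds a belief $\nu$, which is a distribution over models. The principal does not know $\nu$. A point mass describes an agent that knows the model, and a diffuse $\nu$ describes an agent that is also learning.

Let $U_P(\pi,\rho,\nu)$ and $U_A(\pi,\rho,\nu)$ be the expected total rewards when $M\sim\nu$ and the agent uses the history-dependent, possibly randomized policy $\rho$. We call $\rho$ an \emph{$\varepsilon$-best response} if
\[
U_A(\pi,\rho,\nu)\ge \sup_{\rho'}U_A(\pi,\rho',\nu)-\varepsilon ,
\]
and a \emph{best response} if this holds with $\varepsilon=0$.

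\subsection{Payoff frontier and regret of the principal}
Write $y=(s,\theta)$ and $Y=|\mathcal S||\Theta|$. A \emph{rule} is a map $\phi:\mathcal S\times\Theta\to\Delta(\mathcal A)$. It is \emph{blind} if it ignores $\theta$. We assume:
\begin{enumerate}
\item[(A1)] There is a reference pair $y_0=(s_0,\theta_0)$ such that, under every rule and from every pair, the expected time until the next visit to $y_0$ is at most $D$.
\end{enumerate}
Each rule then has a unique stationary distribution $x_\phi$ on $\mathcal S\times\Theta\times\mathcal A$. These distributions form a polytope $\mathcal X$, and those of blind rules form a polytope $\mathcal X_0\subseteq\mathcal X$. The agent's optimal average rewards with no information and with full information are
\[
w_0=\max_{x\in\mathcal X_0}\langle x,R_A\rangle,\qquad w_{\max}=\max_{x\in\mathcal X}\langle x,R_A\rangle .
\]
\begin{enumerate}
\item[(A2)] Information has value to the agent: $w_{\max}-w_0\ge\gamma>0$.
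\end{enumerate}
Let $\mathcal M$ be the class of models that satisfy (A1) and (A2). The principal knows $y_0$, $D$ and $\gamma$, and all beliefs are supported on $\mathcal M$.

The \emph{payoff frontier} of a model is
\[
F(w)=\max\{\langle x,R_P\rangle:\ x\in\mathcal X,\ \langle x,R_A\rangle\ge w\},\qquad w\le w_{\max}.
\]
It is concave, nonincreasing and piecewise linear, with values in $[0,1]$. We put $v=F(w_0)$ and define
\[
\Reg(\pi,\rho,\nu)=T\,\E_{M\sim\nu}[v]-U_P(\pi,\rho,\nu).
\]
Up to a constant, no strategy beats this benchmark, even one designed for the true model.

\begin{lemma}\label{lem:bench}
If $\nu$ is a point mass, $\pi$ is any strategy and $\rho$ is a best response, then $U_P(\pi,\rho,\nu)\le Tv+6D/\gamma$.
\end{lemma}

\section{Structural Results}\label{sec:results}
\subsection{Curvature of the frontier}
Define the second differences
\[
\omega(c;u)=2F(u)-F(u-c)-F(u+c),\qquad \omega_M(c)=\omega(c;w_0)\quad(0\le c\le\gamma/2).
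\]
Thus $\omega_M(c)$ is the principal's loss from paying $w_0-c$ in one period and $w_0+c$ in another, instead of $w_0$ in both. Let $-\lambda$ be the right derivative of $F$ at $w_0$, and let
\begin{equation}\label{eq:G}
G(w)=v-\lambda(w-w_0)-F(w)
\end{equation}
be the gap between the tangent and the frontier.

\begin{lemma}\label{lem:geom}
For every $M\in\mathcal M$:
\begin{enumerate}
\item[(a)] $0\le\lambda\le1/\gamma$, and $F$ is $(2/\gamma)$-Lipschitz on $(-\infty,w_0+\gamma/2]$;
\item[(b)] $\omega_M$ is convex and nondecreasing, and $0\le\omega_M(c)\le c/\gamma$;
\item[(c)] $0\le G(w)\le\omega_M(c)$ whenever $|w-w_0|\le c\le\gamma/2$;
\item[(d)] if $|u-w_0|\le b\le c$ and $b+c\le\gamma/2$, then $\omega_M(c-b)\le\omega(c;u)\le\omega_M(c+b)$.
\end{enumerate}
\end{lemma}

A \emph{modulus} is a convex function $\omega$ on $[0,\gamma/2]$ with $0\le\omega(c)\le c/\gamma$. Let $\mathcal M(\omega)=\{M\in\mathcal M:\omega_M\le\omega\}$ and
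\begin{equation}\label{eq:Phi}
\Phi(\omega)=\frac{\sqrt T}{\gamma}+\sup_{0<c\le\gamma/2}\ \min\Big\{T\omega(c),\ \frac{\sqrt{T\omega(c)}}{c}\Big\}.
\end{equation}

\subsection{Minimax regret}
Fix a failure probability $0<\zeta\le T^{-3}$, with $\zeta=T^{-3}$ as the default, and put
\[
q=\lceil\log_2T\rceil,\qquad \iota=\ln(8Y|\mathcal A|T/\zeta),\qquad C=K_0D^3Y^{3/2}\sqrt{|\mathcal A|\,\iota}.
\]
The letters $K,K_0,K_1,K_2$ denote sufficiently large absolute constants, and $O(\cdot)$ hides only absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ also hide the factor $Cq^2$.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $T\ge K_2q^4C^2/\gamma^2$ and $0\le\varepsilon\le\gamma T/400$. Let $\pi$ be DAR (Algorithm~\ref{alg:dar}). For every belief $\nu$ on $\mathcal M$ and every $\varepsilon$-best response $\rho$:
\begin{enumerate}
\item[(a)] $\Reg(\pi,\rho,\nu)=O\big(Cq^2\,\E_{M\sim\nu}[\Phi(\omega_M)]+\sqrt{\varepsilon T/\gamma}\big)$.
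\item[(b)] With probability at least $1-8\sqrt{\varepsilon/(\gamma T)}-T\zeta$, the agent follows every recommendation before the last $L=O\big(C\sqrt{qT}/\gamma+\sqrt{\varepsilon T/\gamma}\big)$ periods.
\item[(c)] Let $\varepsilon=0$ and fix a true model $M\in\mathcal M$. Call $M'$ \emph{close} to $M$ if it has the same initial state and each of its distributions is, as a measure, at least $1-1/T$ times that of $M$. If $\nu$ gives mass at least $T^2\zeta$ to models close to $M$, then the expected regret in $M$ itself is $O(Cq^2\Phi(\omega_M))$.
\end{enumerate}
\end{theorem}

For smaller $T$ or larger $\varepsilon$, the bound in (a) is of order at least $T$ and holds for every strategy. In (c), any inverse polynomial mass suffices, because $\zeta$ enters $C$ only through a logarithm.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $|\Theta|\ge2$, $|\mathcal A|\ge8$, $D\ge2$, $\gamma\le1/4$, $T\ge K/\gamma^2$ and $0\le\varepsilon\le\gamma T$. For every modulus $\omega$ and every strategy $\pi$:
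\begin{enumerate}
\item[(a)] For some belief on at most two models of $\mathcal M(\omega)$, every best response gives regret at least $\Phi(\omega)/K$.
\item[(b)] For some point belief in $\mathcal M(\omega)$, some $\varepsilon$-best response gives regret at least $\sqrt{\varepsilon T/\gamma}/K$.
\item[(c)] For some point belief in $\mathcal M$, every best response gives regret at least $(T/\gamma)^{2/3}/K$.
\end{enumerate}
\end{theorem}

Under the conditions of Theorem~\ref{thm:lower}, the two theorems give, for every modulus $\omega$,
\begin{equation}\label{eq:minimax}
\inf_\pi\ \sup_{\nu\text{ on }\mathcal M(\omega)}\ \sup_{\varepsilon\text{-best responses }\rho}\Reg(\pi,\rho,\nu)
=\tilde\Theta\Big(\Phi(\omega)+\sqrt{\varepsilon T/\gamma}\Big).
\end{equation}
A single strategy attains \eqref{eq:minimax} for all $\omega$. Table~\ref{tab:rates} evaluates \eqref{eq:Phi} in the main cases.

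\begin{table}[h]
\centering
\caption{Minimax regret against a best responding agent}\label{tab:rates}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
Frontier near $w_0$ & Modulus $\omega(c)$ & Order of $\Phi(\omega)$\\ \hline
Arbitrary & $c/\gamma$ & $(T/\gamma)^{2/3}$\\ \hline
H\"older, $1<\alpha<2$ & $(c/\gamma)^\alpha$ & $(T/\gamma^\alpha)^{2/(2+\alpha)}$\\ \hline
Smooth & $(c/\gamma)^2$ & $\sqrt T/\gamma$\\ \hline
No corner within distance $d\le\gamma/4$ & $(c-d)_+/\gamma$ & $\min\{(T/\gamma)^{2/3},\sqrt{T/(\gamma d)}\}$\\ \hline
\end{tabular}
\end{table}

\subsection{Almost every model has square-root regret}
\begin{corollary}\label{cor:generic}
Fix $\mu$, the transition kernel and $R_P$. For Lebesgue-almost every $R_A$ for which the model lies in $\mathcal M$, one of the following holds.
\begin{enumerate}
\item[(a)] Every optimal blind rule of the agent already gives the principal $v$, so signaling gains her nothing in the long run.
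\item[(b)] There is $d>0$, independent of $T$, with $\Phi(\omega_M)\le\sqrt T/\gamma+\sqrt{T/(\gamma d)}$.
\end{enumerate}
\end{corollary}
In case (b), Theorem~\ref{thm:upper}(c) gives regret of order $\sqrt T$ up to logarithms, with a constant that depends on the model.

\section{Structured Learning}\label{sec:alg}
All signals are action recommendations. If the agent ever disobeys, the principal sends a constant signal from then on. We therefore describe only obedient play.

\subsection{Online learning at a target reward}
The pairs $y=(s,\theta)$ are the states of an ordinary MDP, whose kernel we denote by $Q$. Algorithm~\ref{alg:track} maximizes the principal's reward while paying the agent at rate $w$. Each run starts with no data.

\begin{algorithm}[h]
\caption{\textsc{Track}$(w)$}\label{alg:track}
\begin{algorithmic}[1]
\For{each epoch}
\State Let $\mathsf n(y,a)$ be the larger of $1$ and the number of visits to $(y,a)$ so far. Put $b(y,a)=\min\{1,\sqrt{\iota/\mathsf n(y,a)}\}$.
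\State Compute the empirical $\hat R_P,\hat R_A,\hat Q$ (zero if unvisited). Put $R_i^+=\hat R_i+3YDb$ for $i\in\{P,A\}$.
\State Put $\tilde Q(y'|y,a)=(\hat Q(y'|y,a)-b(y,a))_+$ for $y'\ne y_0$, and send the remaining mass to $y_0$.
\State Maximize $\langle x,R_P^+\rangle$ over distributions $x(y,a)$ subject to $\langle x,R_A^+\rangle\ge w$ and
\Statex \hspace{4em}$\sum_a x(y',a)=\sum_{y,a}x(y,a)\tilde Q(y'|y,a)$ for all $y'$.
\State At $y$, recommend $a$ with probability proportional to $x(y,a)$ (uniformly if this is undefined).
\State End the epoch when some $(y,a)$ has been visited $\mathsf n(y,a)$ times in it.
\EndFor
\end{algorithmic}
\end{algorithm}

The procedure \textsc{Blind} is the same algorithm on the \emph{blind MDP}, which has state $s$, reference state $s_0$, and $\theta$ averaged out. It maximizes $\langle x,R_A^+\rangle$ and has no target constraint. It thus learns the agent's outside option by playing it.

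\begin{lemma}\label{lem:track}
Start either procedure in any state, with $w\le w_0+\gamma/2$, and let the agent obey. With probability at least $1-\zeta/T$, for all $0\le i<m\le T$,
\begin{align}
\textsc{Blind}:&\quad \Big|\sum_{t=i+1}^m(r_t^A-w_0)\Big|\le C\sqrt m,\label{eq:blind}\\
\textsc{Track}(w):&\quad \sum_{t=i+1}^m(r_t^A-w)\ge-C\sqrt m,\qquad \Big|\sum_{t=1}^m r_t^P-mF(w)\Big|\le \frac{C\sqrt m}{\gamma}.\label{eq:track}
\end{align}
\end{lemma}
We call a run \emph{accurate} if these bounds hold throughout it. A run with a target above $w_0+\gamma/2$ counts as accurate by convention.

\subsection{Learning the curvature}
The remaining algorithms use three parameters:
\begin{itemize}
\item $H$ is the largest power of two not exceeding $T/(100q)$;
\item $n_1$ is the smallest power of two that is at least $4C\sqrt T/\gamma$;
\item $L$ is the smallest integer with $L\ge K_1C\sqrt{qT}/\gamma+\sqrt{\varepsilon T/\gamma}$ such that $T'=T-L$ is even.
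\end{itemize}
Suppose that $n$ periods of \textsc{Blind} have placed $w_0$ in an interval $[\ell,\ell+\beta]$. DAR will run an audit of length $2^jn$ with probability about $2^{-j}$, and the refund will then move the agent's rate by at most about $\beta2^{j/2}$. Algorithm~\ref{alg:cal} measures the cost of each such move. It doubles $n$ until, for each $j$, the expected cost is comparable with $n$.

\begin{algorithm}[h]
\caption{\textsc{Calibrate}}\label{alg:cal}
\begin{algorithmic}[1]
\State $\ell\gets0$
\For{stages $n=n_1,2n_1,4n_1,\dots,H$}
\State Run \textsc{Blind} for $n$ periods. Let $\bar r$ be the agent's average reward.
\State $\beta\gets2C/\sqrt n$, \ $\ell\gets\max\{\ell,\bar r-\beta/2\}$, \ $u\gets\ell-\beta$
\State $c_j\gets24\beta2^{j/2}$ for $j\ge0$, \ $k\gets\max\{j:\ c_j\le\gamma/4,\ 2^jn\le H\}$
\For{$j=0,\dots,k$ and, for each $j$, $m=1,2,4,\dots,2^{-j}H$}
\State \textbf{Probe:} run \textsc{Track}$(u-c_j)$, \textsc{Track}$(u)$, \textsc{Track}$(u+c_j)$ in this order, for $m$ periods each.
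\State Let $U_-,U_0,U_+$ be the principal's total rewards in the three runs.
\State If $2U_0-U_--U_+>2n$ and $n<H$, go to the next stage.
\EndFor
\State \Return $n,\beta,\ell,k$, and the center $u_i$ and total probing time $t_i$ of every stage $i$ so far
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Repeated principal agent interaction: Defer--Audit--Refund}
\begin{algorithm}[h]
\caption{Defer--Audit--Refund (DAR)}\label{alg:dar}
\begin{algorithmic}[1]
\State Run \textsc{Calibrate}. Let $T_1$ be $T'$ minus the time it spent in \textsc{Blind}, and let $B=T_1/2-\sum_it_i$.
\State \textbf{Defer:} run \textsc{Track}$(\ell-\beta)$ for $B$ periods.
\State \textbf{Audit:} draw $J\in\{0,\dots,k\}$ with $\Prob(J\ge j)=2^{-j}$. Run \textsc{Blind} for $N=2^Jn$ periods.
\State Let $\bar r_j$ be the agent's average reward in the first $2^jn$ audit periods. Put $\ell_0=\ell$ and
\[
\ell_j=\max\{\ell_{j-1},\ \bar r_j-\tfrac12\beta2^{-j/2}\},\qquad \Gamma=T_1\sum_{j=1}^J2^j(\ell_j-\ell_{j-1}).
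\]
\State \textbf{Repay:} for each stage $i$, run \textsc{Track}$(2\ell-u_i)$ for $t_i$ periods.
\State \textbf{Refund:} run \textsc{Track}$\big(\ell+\beta+\Gamma/(B-N)\big)$ for $B-N$ periods.
\State \textbf{Bonus:} run \textsc{Track}$(\ell+\gamma/2)$ for $L$ periods.
\end{algorithmic}
\end{algorithm}

Steps 2 and 6 pay about $\ell$ on average, plus the refund $\Gamma$. Step 5 offsets the probes in the same way. Before the audit, the agent stays because it expects the refund. After the audit it stays even if the refund is zero, because the deferral has raised every remaining target to at least $\ell+\beta\ge w_0$. The bonus makes these incentives strict. DAR solves at most one linear program with $Y|\mathcal A|$ variables per period.

\section{Case Study: Bayesian Persuasive Driving}\label{sec:case}
The lower bounds already hold in the following lane selection problem. Put $\kappa_0=528^{-2}$ and fix parameters
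\[
0<\delta\le c\le\gamma/2\le1/8,\qquad 0<\kappa\le\kappa_0/\gamma .
\]
For $|p|\le\delta$, define the model $M_p$ as follows.
\begin{itemize}
\item \emph{States:} There is one state. The external state is uniform on $\{1,2\}$ and says which of two lanes is clear.
\item \emph{Lanes:} The agent may choose either lane at one of three speed levels $z\in\{-2c,2c,2\gamma\}$. In the blocked lane both players get $0$. In the clear lane the agent gets $\frac12+z$ and the principal gets
\begin{equation}\label{eq:lane}
\tfrac34-\kappa\min\{z,2c\}-2\kappa(z-2c)_+ .
\end{equation}
\item \emph{Leaving the road:} A service road pays the agent $\frac12$. A bypass pays it a Bernoulli reward with mean $\frac12+p$. Both pay the principal $0$.
\end{itemize}
Only the quality $p$ of the bypass is unknown. Larger sets $\mathcal S,\Theta,\mathcal A$ are filled with unreachable states that lead to the given state, external states of probability zero, and copies of the service road.

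\begin{lemma}\label{lem:hard}
Each $M_p$ lies in $\mathcal M$ and satisfies $\omega_{M_p}(x)\le2\kappa(x-c)_+$. Let $\nu_0$ and $\nu_1$ be the point masses at $M_0$ and $M_\delta$, and let $\nu_2$ be uniform on $\{M_{-\delta},M_\delta\}$. Fix a strategy $\pi$ and a best response under each belief, and let $R_0,R_1,R_2$ be the regrets. Then
\begin{enumerate}
\item[(a)] $\max\{R_0,R_2\}\ge\kappa\delta T/264-\kappa\sqrt T$, provided that $\kappa cT\delta^2\le1$;
\item[(b)] $\max\{R_0,R_1\}\ge\min\{\kappa\delta T/8,\ (48c)^{-2}\}-\kappa\sqrt T$.
\end{enumerate}
\end{lemma}

A comparison of two statistically similar models does not suffice here, because agents with different beliefs may act differently and so identify themselves. The proof instead lets a driver who knows that $p=0$ imitate a driver with a better outside option. The imitator leaves as soon as the data begin to expose the imitation. To keep its gain small, the principal must either test the bypass often or use payments beyond the corner of the frontier.

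\section{Conclusion}\label{sec:concl}
A principal can learn to persuade a far-sighted strategic agent in an unknown MDP almost as well as if she knew the model. This paper established
\begin{inparaenum}[(i)]
\item the minimax regret for every curvature of the payoff frontier,
\item one polynomial-time strategy that attains all these rates for every belief of the agent, and
\item square-root regret for almost every model in which persuasion helps.
\end{inparaenum}
The bounds are tight in $T$, $\gamma$, $\varepsilon$ and $\omega$ up to logarithms. We have not optimized their dependence on $D$ and on the numbers of states and actions. Unknown horizons, models without a recurrent reference state, and several interacting vehicles remain open.

\section*{Appendix}
\subsection{Basic facts and discussion of assumptions}
Consider a finite MDP that satisfies (A1), a function $f(y,a)\in[0,1]$ and a rule $\phi$. Let $h(y)$ be the expected sum of $f-\langle x_\phi,f\rangle$ from $y$ until the next visit to $y_0$. Then $|h|\le D$, $h(y_0)=0$, and
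\begin{equation}\label{eq:poisson}
h(y)=\sum_a\phi(a|y)\big[f(y,a)-\langle x_\phi,f\rangle+(Qh)(y,a)\big].
\end{equation}
The solution of \eqref{eq:poisson} is unique up to an additive constant. The average-reward optimality equation of a finite unichain MDP has a solution \cite[Sec.~8.4]{Put}, and this solution satisfies \eqref{eq:poisson} for a greedy rule. By telescoping, every history-dependent policy therefore satisfies
\begin{equation}\label{eq:opt}
\E\sum_{t=1}^m f(y_t,a_t)\le m\max_\phi\langle x_\phi,f\rangle+2D .
\end{equation}
The blind MDP satisfies (A1) with reference state $s_0$, so these facts apply to it too.

Assumption (A1) holds for some $D$ if every rule induces an irreducible chain on $\mathcal S$, which is the kind of ergodicity assumed in \cite{PA}. It also holds for episodic models with a fixed initial state that are run back to back. Assumption (A2) ensures that the principal has something to offer the agent.

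\subsection{Proofs of Lemmas~\ref{lem:bench} and~\ref{lem:geom} and Corollary~\ref{cor:generic}}
\begin{proof}[Proof of Lemma~\ref{lem:geom}]
By concavity, the right derivative of $F$ at $w<w_{\max}$ is at least $-1/(w_{\max}-w)$. This gives (a). Let $\sigma_i>0$ be the drop in slope at the $i$-th corner $e_i$ of $F$. Then
\begin{equation}\label{eq:corner}
\omega(c;u)=\sum_i\sigma_i\,(c-|e_i-u|)_+ .
\end{equation}
This gives (d), and shows that $\omega_M$ is convex, nonnegative and nondecreasing. Also $\omega_M(c)\le F(w_0)-F(w_0+c)\le c/\gamma$, by monotonicity and concavity. Finally, $G\ge0$ and $G(w_0-c)+G(w_0+c)=\omega_M(c)$, which gives (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bench}]
Since $G\ge0$, we have $\langle x,R_P+\lambda R_A\rangle\le v+\lambda w_0$ on $\mathcal X$. By \eqref{eq:opt}, $U_P+\lambda U_A\le T(v+\lambda w_0)+2D(1+\lambda)$. The agent can use its best blind rule, so $U_A\ge Tw_0-2D$ by \eqref{eq:poisson}. Hence $U_P\le Tv+2D(1+2\lambda)\le Tv+6D/\gamma$.
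\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
The vertices of $\mathcal X$ and of $\mathcal X_0$ form a finite set that does not depend on $R_A$. For $R_A$ outside finitely many hyperplanes, $x\mapsto\langle x,R_A\rangle$ is injective on this set. Then $w_0$ is attained on $\mathcal X_0$ only at one vertex $x_0$.

If $w_0$ is a corner of $F$, then $(w_0,v)$ is an extreme point of the image of $\mathcal X$ under $x\mapsto(\langle x,R_A\rangle,\langle x,R_P\rangle)$. It is therefore the image of a vertex of $\mathcal X$. By injectivity this vertex is $x_0$, and (a) holds. Otherwise $\omega_M$ vanishes on some interval $[0,d]$ with $d>0$, and (b) follows from $\omega_M(c)\le c/\gamma$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:track}}
\subsubsection*{Step 1: Optimism}
By Hoeffding's inequality and a union bound over pairs, coordinates and sample sizes, the following holds with probability at least $1-\zeta/(2T)$. In every epoch, each empirical mean reward and transition probability at $(y,a)$ is within $b(y,a)$ of its true value. Assume this event. Then
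\[
0\le Q(y'|y,a)-\tilde Q(y'|y,a)\le2b(y,a)\qquad(y'\ne y_0).
\]
In particular $\tilde Q$ satisfies (A1). Let $\tilde x_\phi$ be the stationary distribution of a rule $\phi$ under $\tilde Q$.

The expected number of visits to $(y,a)$ in an excursion from $y_0$ is no larger under $\tilde Q$ than under $Q$. The mean length of an excursion lies in $[1,D]$ under both kernels. Hence $\tilde x_\phi\le Dx_\phi$.

Averaging \eqref{eq:poisson} with $f=R_i$ against $\tilde x_\phi$ gives $\langle\tilde x_\phi-x_\phi,R_i\rangle=\langle\tilde x_\phi,(\tilde Q-Q)h\rangle$. Since $h(y_0)=0$, this is at most $2YD\langle\tilde x_\phi,b\rangle$ in absolute value. Therefore
\begin{equation}\label{eq:sandwich}
\langle x_\phi,R_i\rangle\le\langle\tilde x_\phi,R_i^+\rangle\le\langle x_\phi,R_i\rangle+6YD^2\langle x_\phi,b\rangle,\qquad i\in\{P,A\}.
\end{equation}
Apply the left inequality to a rule that attains $F(w)$. It shows that the linear program is feasible and has value at least $F(w)$. Its solution equals $\tilde x_\phi$ for the rule $\phi$ that is played.

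Let $\phi_t$ and $b_t$ be the rule and widths in period $t$, and put $e_t=6YD^2\langle x_{\phi_t},b_t\rangle$. By \eqref{eq:sandwich} and Lemma~\ref{lem:geom}(a),
\begin{equation}\label{eq:epoch}
\langle x_{\phi_t},R_A\rangle\ge w-e_t,\qquad F(w)-e_t\le\langle x_{\phi_t},R_P\rangle\le F(w-e_t)\le F(w)+2e_t/\gamma .
\end{equation}
For \textsc{Blind}, the same argument gives $w_0-e_t\le\langle x_{\phi_t},R_A\rangle\le w_0$.

\subsubsection*{Step 2: Concentration}
Let $f$ be $R_A$, $R_P$ or the current $b$. Let $f_t$ be its realized value in period $t$, and let $h$ solve \eqref{eq:poisson} for the current rule. The terms
\[
f_t-\langle x_{\phi_t},f\rangle+h(y_{t+1})-h(y_t)
\]
are martingale differences bounded by $3D$. By Azuma's inequality, with probability at least $1-\zeta/(2T)$, all three martingales are at most $6D\sqrt{m\iota}$ in absolute value at every time $m\le T$.

The $h$ terms telescope within each epoch. The first $m$ periods contain at most $\min\{m,O(Y|\mathcal A|\iota)\}=O(\sqrt{Y|\mathcal A|\iota m})$ epochs. Hence
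\begin{equation}\label{eq:conc}
\Big|\sum_{t\le m}\big(f_t-\langle x_{\phi_t},f\rangle\big)\Big|=O\big(D\sqrt{Y|\mathcal A|\iota m}\big).
\end{equation}
At the $i$-th visit to a pair we have $\mathsf n\ge i/2$. Thus $\sum_{t\le m}b_t(y_t,a_t)=O(\sqrt{Y|\mathcal A|\iota m})$, by the Cauchy--Schwarz inequality. With \eqref{eq:conc} for $f=b$, this gives $\sum_{t\le m}e_t=O(D^3Y^{3/2}\sqrt{|\mathcal A|\iota m})$. Now sum \eqref{eq:epoch}, or its analogue for \textsc{Blind}, and apply \eqref{eq:conc} at times $i$ and $m$. This proves \eqref{eq:blind} and \eqref{eq:track} for large $K_0$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}
For a model $M$, put
\[
\Psi=\sup_{0<c\le\gamma/2}\min\big\{T\omega_M(c),\ C\sqrt{T\omega_M(c)}/c\big\}.
\]
Then $n_1+\Psi=O(C\Phi(\omega_M))$. From $\omega_M(c)\le c/\gamma$ and $\min\{a,b\}\le a^{1/3}b^{2/3}$ we also get $\Psi\le(CT/\gamma)^{2/3}$. The constant $K_1$ is fixed in Step 5. We take $K_2$, given $K_1$, so large that
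\begin{equation}\label{eq:regime}
L\le T/10,\qquad \max\{n_1,104(CT/\gamma)^{2/3}\}<H,\qquad 2C/\sqrt{n_1}\le\gamma/96 .
\end{equation}
In particular, $k\ge0$ is well defined in every stage, and $k+1\le q$.

\subsubsection*{Step 1: The schedule and the obedient path}
There are at most $q$ stages, and each probes for at most $12H$ periods. Calibration spends an even number of periods, at most $2H$, in \textsc{Blind}. Also $N\le H$. Hence $B$ is an integer,
\[
T/4\le B-N\le B\le T/2 ,
\]
and the steps of DAR last exactly $T$ periods.

Within a stage the run lengths are geometric in both $j$ and $m$, so their square roots sum to $O(\sqrt H)$. The same bound holds for the stage's repayment run. Over all runs of DAR,
\begin{equation}\label{eq:Xi}
\sum_{\text{runs}}C\sqrt{\text{length}}\ \le\ \Xi:=KC\sqrt{qT},
\end{equation}
where $K$ does not depend on $K_1$ or $K_2$.

We construct the path of an always obedient agent as follows. Draw $M\sim\nu$ and the random seed of $\rho$. Generate the play up to the audit, and then an \emph{extended audit}, which is a run of \textsc{Blind} of length $2^kn$. Let $\mathcal F$ be the $\sigma$-field of all this. Then draw $J$, keep the first $N$ periods of the extended audit, and continue from the state reached with fresh randomness. The resulting path has the correct law. Moreover, $\ell_0,\dots,\ell_k$ are $\mathcal F$-measurable, and $\Prob(J\ge j\mid\mathcal F)=2^{-j}$ for $j\le k$. Hence
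\begin{equation}\label{eq:unbiased}
\E[N\mid\mathcal F]\le qn,\qquad \E[\Gamma\mid\mathcal F]=T_1(\ell_k-\ell).
\end{equation}

Let $\mathcal E_1\in\mathcal F$ be the event that the extended audit and all earlier runs are accurate. Let $\mathcal E\subseteq\mathcal E_1$ be the event that the later runs are accurate as well. There are at most $T$ runs, so $\Prob(\mathcal E^c\mid M)\le\zeta$. In Steps 2--4 we work on $\mathcal E_1$.

\subsubsection*{Step 2: Calibration}
In each stage, \eqref{eq:blind} gives $\ell\le w_0\le\ell+\beta$, and so $w_0-2\beta\le u\le w_0$. All probe targets are therefore at most $w_0+\gamma/4$. By Lemma~\ref{lem:geom}(d),
\begin{equation}\label{eq:compare}
\omega_M(22\beta2^{j/2})\le\omega(c_j;u)\le\omega_M(26\beta2^{j/2}).
\end{equation}
By \eqref{eq:track}, the statistic $2U_0-U_--U_+$ is within $4C\sqrt T/\gamma\le n$ of $m\,\omega(c_j;u)$. Say that a probe \emph{passes} if its statistic is at most $2n$. A probe with $m\,\omega(c_j;u)\le n$ passes, and a probe that passes has $m\,\omega(c_j;u)\le3n$.

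Suppose that $n\ge52\Psi$, and put $c=26\beta2^{j/2}=52C\sqrt{2^j/n}$. By the definition of $\Psi$, either $T\omega_M(c)\le\Psi\le n$ or $T\omega_M(c)\le\Psi^2c^2/C^2\le2^jn$. Since $m\le2^{-j}T$, every probe of this stage passes. Hence the final stage has
\begin{equation}\label{eq:n}
n\le\max\{n_1,104\Psi\}<H .
\end{equation}
All probes of the final stage pass, so in that stage
\begin{equation}\label{eq:cert}
\omega_M(22\beta2^{j/2})\le3n2^j/H\qquad(0\le j\le k).
\end{equation}
In any stage, a probe is run only if $m=1$ or the probe of half its length passed. Every probe that is run therefore has $m\,\omega(c_j;u)\le6n$, with the $n$ of its own stage.

\subsubsection*{Step 3: What the agent is promised}
From now on $n,\beta,\ell,k$ are the final values, and $\beta_i$ is the width in stage $i$. Over the stages $\ell$ does not decrease and $\beta$ decreases, so $u_i\le\ell-\beta$. Hence
\begin{equation}\label{eq:mirror}
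w_0\le2\ell-u_i\le w_0+2\beta_i .
\end{equation}
By \eqref{eq:blind}, $w_0-\beta2^{-j/2}\le\ell_j\le w_0$. Thus $0\le\Gamma\le T\beta\sum_{j=1}^J2^{(j+1)/2}\le5T\beta2^{J/2}$, and
\begin{equation}\label{eq:refund}
w_0\le\ell+\beta+\Gamma/(B-N)\le w_0+21\beta2^{J/2}\le w_0+\gamma/4 .
\end{equation}
The bonus target lies in $[w_0+\gamma/4,\,w_0+\gamma/2]$. So every target is in the range covered by Lemma~\ref{lem:track}.

For $t\le T'$, put $z_t=w-w_0$ if period $t$ belongs to a run of \textsc{Track}$(w)$, and $z_t=0$ if it belongs to a run of \textsc{Blind}. Let $V_t=\sum_{t'=t}^{T'}z_{t'}$ be the promised surplus that remains at time $t$. Each probe runs its low target first and is centered at $u\le w_0$, and the deferral target is below $w_0$. So all partial sums $z_1+\dots+z_t$ before the audit are nonpositive. Together with \eqref{eq:mirror} and \eqref{eq:refund}, this gives
\begin{equation}\label{eq:order}
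V_t\ge V_1\ \text{ before the audit},\qquad V_t\ge0\ \text{ during and after the audit}.
\end{equation}
Adding up the targets gives $V_1=T_1(\ell-w_0)+\Gamma-N(\ell+\beta-w_0)$. By \eqref{eq:unbiased},
\[
\E[V_1\mid\mathcal F]=-T_1(w_0-\ell_k)-\E[N\mid\mathcal F]\,(\ell+\beta-w_0).
\]
Both terms are nonpositive. The second has size at most $qn\beta\le2qC\sqrt H\le C\sqrt{qT}$. The first has size at most $T\beta2^{-k/2}$, and there are two cases.
\begin{itemize}
\item If $2^kn=H$, then $T\beta2^{-k/2}=2CT/\sqrt H=O(C\sqrt{qT})$.
\item Otherwise $c_{k+1}>\gamma/4$, so $2^{-k/2}\le136\beta/\gamma$. Then $T\beta2^{-k/2}\le544\,TC^2/(\gamma n_1)\le136\,C\sqrt T$.
\end{itemize}
For large $K$ in \eqref{eq:Xi}, we conclude that
\begin{equation}\label{eq:fair}
-\Xi\le\E[V_1\mid\mathcal F]\le0 .
\end{equation}

\subsubsection*{Step 4: The principal's regret under obedience}
We first bound $\sum_{t\le T'}G(w_0+z_t)$. A probe of stage $i$, together with its $3m$ repayment periods, contributes
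\[
m\,\omega(c_j;u_i)+3mG(u_i)+3mG(2\ell-u_i)\le m\,\omega(c_j;u_i)+6m\,\omega_M(2\beta_i)\le7m\,\omega(c_j;u_i).
\]
Here we used Lemma~\ref{lem:geom}(c), \eqref{eq:mirror} and \eqref{eq:compare}. The sums over $m$ and over stages are geometric, and there are at most $q$ values of $j$. By the last sentence of Step 2, probes and repayments contribute $O(qn)$ in total.

By \eqref{eq:refund} and \eqref{eq:cert}, the deferral and the refund contribute at most $T\omega_M(22\beta2^{J/2})\le3n2^JT/H$. Since $\E[2^J\mid\mathcal F]\le q$ and $T/H\le200q$,
\begin{equation}\label{eq:gapsum}
\E\Big[\sum_{t\le T'}G(w_0+z_t)\Bigm|\mathcal F\Big]=O(q^2n).
\end{equation}

At most $2n+N+L$ periods are spent in \textsc{Blind} or in the bonus. On $\mathcal E$, by \eqref{eq:G}, \eqref{eq:track} and \eqref{eq:Xi},
\[
Tv-\sum_{t\le T'}r_t^P\le2n+N+L+\lambda V_1+\sum_{t\le T'}G(w_0+z_t)+\Xi/\gamma .
\]
The left side is always at most $T$. On $\mathcal E_1$ the right side is at least $-T$, because $\lambda z+G(w_0+z)=v-F(w_0+z)\ge-1$. We may therefore take the expectation of the right side over $\mathcal E_1$, at an extra cost of $2T\zeta$. By \eqref{eq:unbiased}, \eqref{eq:n}, \eqref{eq:fair} and \eqref{eq:gapsum}, the obedient path satisfies, in every model,
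\begin{equation}\label{eq:obedient}
\E\Big[Tv-\sum_{t\le T'}r_t^P\Bigm|M\Big]=O\big(Cq^2\Phi(\omega_M)+\sqrt{\varepsilon T/\gamma}\big).
\end{equation}

\subsubsection*{Step 5: Incentive compatibility}
Let $\tau$ be the first period in which $\rho$, run along the obedient path, would disobey ($\tau=\infty$ if there is none). The actual play can be coupled to agree with the obedient path before $\tau$. Define a policy $\rho'$ that imitates $\rho$, except that if $\tau\le T'$ it obeys from $\tau$ to the end. The two policies earn the same on $\{\tau>T'\}$.

Put $Z_t=\sum_{t'=t}^T(r^A_{t'}-w_0)$ on the obedient path. After disobeying, the agent faces the blind MDP. By \eqref{eq:opt}, its expected reward from $\tau$ on, given $M$ and the history, is at most $1+(T-\tau)w_0+2D$. Since $\rho$ is an $\varepsilon$-best response,
\begin{equation}\label{eq:gain}
\varepsilon\ge U_A(\pi,\rho',\nu)-U_A(\pi,\rho,\nu)\ge\E\big[\mathbf 1_{\{\tau\le T'\}}(Z_\tau-3D)\big].
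\end{equation}
On $\mathcal E$, accuracy gives $Z_t\ge V_t+\gamma L/4-\Xi$ for all $t\le T'$. Always $Z_t\ge-T$, and on $\mathcal E_1$ we have $V_t+\gamma L/4\le T$. Hence
\[
Z_t\ge\mathbf 1_{\mathcal E_1}(V_t+\gamma L/4-\Xi)-2T\,\mathbf 1_{\mathcal E^c}.
\]
The event that $\tau$ precedes the audit belongs to $\mathcal F$. So \eqref{eq:order} and \eqref{eq:fair} give
\[
\E\big[\mathbf 1_{\{\tau\le T'\}\cap\mathcal E_1}V_\tau\big]\ge-\Xi\,\Prob(\tau\le T',\mathcal E_1).
\]
Choose $K_1$ so that $\gamma L\ge\max\{8(2\Xi+3D),48\}$. Since $3D\le T$, \eqref{eq:gain} becomes
\[
\varepsilon\ge\frac{\gamma L}{8}\,\Prob(\tau\le T',\mathcal E_1)-3T\zeta .
\]
Therefore
\[
\Prob(\tau\le T')\le\frac{8\varepsilon}{\gamma L}+T\zeta\le8\sqrt{\frac{\varepsilon}{\gamma T}}+T\zeta ,
\]
which is (b). Disobedience adds at most $T\,\Prob(\tau\le T')$ to the regret in \eqref{eq:obedient}. Averaging over $\nu$ proves (a).

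For (c), the law of play in a model close to $M$ is at least $(1-1/T)^{2T}\ge1/16$ times the law in $M$. Hence $(T^2\zeta/16)\,\Prob(\tau\le T'\mid M)\le T\zeta$. Disobedience therefore adds at most $16$ to \eqref{eq:obedient}. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:hard}}
\subsubsection*{Step 1: The frontier}
Assumption (A1) holds with $D=2$. Choosing a lane without information pays at most $\frac12(\frac12+2\gamma)\le\frac12$. So $w_0=\frac12+p_+$ and $w_{\max}=\frac12+2\gamma$, and (A2) holds.

The blocked lane, the service road and the bypass are worse for both players than the clear lane at level $2c$. Hence $F(\frac12+z)$ equals \eqref{eq:lane} for $-2c\le z\le2\gamma$, and is constant for $z\le-2c$. Thus $v=\frac34-\kappa p_+$. The two corners have slope drop $\kappa$ and lie at distance at least $c$ from $w_0$. The bound on $\omega_{M_p}$ follows from \eqref{eq:corner}.

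\subsubsection*{Step 2: Consequences of small regret}
The notation below is local to this proof. Let $\nu\in\{\nu_1,\nu_2\}$, and let $\rho$ be its best response. Put $\Delta=\E_\nu[p_+]$. Let $R$ be the larger of the regrets under $\nu$ and $\nu_0$, and put $R'=R+\kappa\sqrt T$. Over the first $t$ periods, define:
\begin{itemize}
\item $Z_t=\sum\min\{z,2c\}$ and $X_t=\sum(z-2c)_+$, summed over periods in the clear lane;
\item $W_t$, half the number of periods in the blocked lane;
\item $N_t$, the number of periods not in the clear lane, and $I_t\le N_t$, the number on the bypass.
\end{itemize}
The principal's total reward is $\frac34(T-N_T)-\kappa Z_T-2\kappa X_T$. The agent's \emph{surplus}, meaning its expected total reward minus $T/2$, is $\E[Z_T+X_T-W_T+pI_T]$.

Under $\nu$ the agent can secure a surplus of $\Delta T-\sqrt T$ by itself. Under $\nu_1$ it always takes the bypass. Under $\nu_2$ it takes the bypass until the sum of $r^A_t-\frac12$ is at most $-\sqrt T$, and then takes the service road. If $p=-\delta$, this loses at most $\sqrt T+\frac12$. If $p=\delta$, the gambler's ruin formula bounds the probability of switching by $e^{-8\delta\sqrt T}$, so the surplus is at least $\delta T(1-e^{-8\delta\sqrt T})\ge\delta T-\sqrt T/8$. Averaging the two cases proves the claim.

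Since $\rho$ is a best response,
\begin{equation}\label{eq:part}
\E_\nu Z_T\ge\Delta T-\sqrt T-\E_\nu[X_T-W_T+\delta N_T].
\end{equation}
The regret under $\nu$ is $\frac34\E_\nu N_T+\kappa(\E_\nu Z_T-\Delta T)+2\kappa\E_\nu X_T$. Substituting \eqref{eq:part} and using $\kappa\delta\le\frac14$ gives the first inequality below. The second then follows from \eqref{eq:part}.
\begin{equation}\label{eq:budget}
\E_\nu\big[\tfrac12N_T+\kappa X_T+\kappa W_T\big]\le R',\qquad \E_\nu Z_T\ge\Delta T-\sqrt T-R'/\kappa .
\end{equation}
Under $\nu_0$, the regret is at least $\kappa$ times the agent's surplus. So no policy earns a surplus above $R/\kappa$ in $M_0$.

\subsubsection*{Step 3: Imitation}
Let $\E_0$ refer to the play of $(\pi,\rho)$ in $M_0$. Let $\xi_i=\pm1$ be the outcome of the $i$-th use of the bypass. The likelihood ratio of the first $t$ periods under $\nu$ against $M_0$ is
\[
\Lambda_t=\E_{p\sim\nu}\prod_{i\le I_t}(1+2p\xi_i),
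\]
and the agent can compute it. Let $\tau$ be the first $t$ with $\Lambda_t<\frac23$, or $T$ if there is none. One period multiplies $\Lambda$ by at least $1-2\delta\ge\frac34$, so $\Lambda_\tau\ge\frac12$. By \eqref{eq:budget},
\begin{equation}\label{eq:transfer}
\E_0W_\tau\le2\E_\nu W_\tau\le2R'/\kappa,\qquad \E_0I_\tau\le2\E_\nu I_\tau\le4R' .
\end{equation}
Let $\eta=\E_0(1-\Lambda_\tau)_+$, which is the total variation distance between the two stopped laws. On $\{\tau<T\}$ we have $\Lambda_\tau\le2(1-\Lambda_\tau)$, so $\Prob_\nu(\tau<T)\le2\eta$. The increments of $Z$ are at most $2c$ in absolute value. Hence
\[
\E_0Z_\tau\ge\E_\nu Z_\tau-4cT\eta\ge\E_\nu Z_T-8cT\eta .
\]
In $M_0$, let the agent follow $\rho$ through period $\tau$ and then take the service road. Its surplus is at least $\E_0[Z_\tau-W_\tau]$, and by Step 2 it is at most $R/\kappa$. With \eqref{eq:budget} and \eqref{eq:transfer}, this gives
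\begin{equation}\label{eq:key}
\Delta T\le4R'/\kappa+8cT\eta .
\end{equation}

\subsubsection*{Step 4: The two beliefs}
For $\nu_2$ we have $\Delta=\delta/2$. The inequality of arithmetic and geometric means gives
\[
\Lambda_\tau\ge(1-4\delta^2)^{I_\tau/2}\ge1-4\delta^2I_\tau .
\]
So $\eta\le16\delta^2R'$ by \eqref{eq:transfer}. If $\kappa cT\delta^2\le1$, then \eqref{eq:key} gives $\delta T/2\le132R'/\kappa$. This is (a).

For $\nu_1$ we have $\Delta=\delta$. The relative entropy of the stopped law in $M_0$ with respect to that in $M_\delta$ is $-\frac12\ln(1-4\delta^2)\,\E_0I_\tau\le16\delta^2R'$. By Pinsker's inequality, $\eta\le3\delta\sqrt{R'}$. One of the two terms on the right of \eqref{eq:key} is at least $\delta T/2$, so $R'\ge\min\{\kappa\delta T/8,(48c)^{-2}\}$. This is (b). \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}
In the lane selection problem the agent has finitely many pure policies. For each belief we can therefore choose the best response that is most favorable to the principal. A lower bound for that response holds for every best response.

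\subsubsection*{Part (a)}
Let $528/\sqrt T\le c\le\gamma/2$ and $0<\kappa\le\kappa_0/\gamma$. Put $\delta=\min\{c,(\kappa cT)^{-1/2}\}$. Since $\kappa c\le\kappa_0$, we have $\delta\ge528/\sqrt T$. By Lemma~\ref{lem:hard}(a), one of the beliefs $\nu_0,\nu_2$ has regret at least
\begin{equation}\label{eq:final}
\frac{\kappa\delta T}{528}=\frac1{528}\min\big\{\kappa cT,\ \sqrt{\kappa T/c}\big\}.
\end{equation}

First take $c=\gamma/2$ and $\kappa=\kappa_0/\gamma$. Then $\omega_{M_p}=0$ on $[0,\gamma/2]$, so the models lie in $\mathcal M(\omega)$. Since $T\ge K/\gamma^2$, the bound \eqref{eq:final} is at least a constant times $\sqrt T/\gamma$. This covers the first term of \eqref{eq:Phi}. It also covers every $c<528/\sqrt T$ in the supremum, because $T\omega(c)\le528\sqrt T/\gamma$ for such $c$.

For any other $c$ with $\omega(c)>0$, take $\kappa=\kappa_0\,\omega(c)/c$. By convexity, $2\kappa(x-c)_+\le\omega(x)$ for all $x$, so the models lie in $\mathcal M(\omega)$. The bound \eqref{eq:final} is at least $(\kappa_0/528)\min\{T\omega(c),\sqrt{T\omega(c)}/c\}$. Choosing $c$ to nearly attain the supremum proves (a).

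\subsubsection*{Part (b)}
Use $M_0$ with $c=\gamma/2$ and $\kappa=\kappa_0/\gamma$. Let $\Sigma\ge0$ be the surplus of a best response. Its regret is at least $\kappa\Sigma$.

Put $\alpha=\min\{1,\varepsilon/\Sigma\}$, with $\alpha=1$ if $\Sigma=0$. Let the agent take the service road throughout with probability $\alpha$, and best respond otherwise. This is an $\varepsilon$-best response, and its regret is at least $3\alpha T/4$. If $\alpha=1$, the claim follows from $\varepsilon\le\gamma T$. Otherwise the product of the two regrets is at least $3\kappa_0\varepsilon T/(4\gamma)$, and the larger of them proves (b).

\subsubsection*{Part (c)}
Apply Lemma~\ref{lem:hard}(b) with $\delta=c=(\gamma/T)^{1/3}$ and $\kappa=\kappa_0/\gamma$. One of the point beliefs $\nu_0,\nu_1$ has regret at least $(\kappa_0/8)(T/\gamma)^{2/3}-\kappa_0\sqrt T/\gamma$. For $T\ge K/\gamma^2$ this is at least $(\kappa_0/16)(T/\gamma)^{2/3}$. \hfill$\square$

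\end{document}
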